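# Sharper rates of convergence and lower bounds for splitting algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the quantitative results of Treusch and Kohlenbach on algorithms for finding a zero of a sum $A+B$ of monotone operators in Hilbert space. For the Peaceman-Rachford algorithm with only $B$ uniformly monotone, we replace their rate of metastability by a dimension-free rate of convergence, provided that $A$ has a modulus of paramonotonicity. Subdifferentials, cocoercive operators and uniformly monotone operators have such moduli. For two subdifferentials with $B$ strongly monotone, the error is $O(\log n/\sqrt n)$, and the logarithm cannot be removed. For the Douglas-Rachford algorithm, uniform monotonicity of $A+B$ at its zero suffices under a standard constraint qualification. If both operators are subdifferentials, one is uniformly monotone and the relaxation is constant, the dependence on the reciprocal modulus drops from quadratic to linear. For Tseng's algorithm and the forward-backward algorithm we obtain faster rates from a modulus for $A+B$ alone. We also prove lower bounds for a class of moduli that includes those of power type.

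**Keywords:** Uniformly monotone operators, splitting methods, Douglas-Rachford, Peaceman-Rachford, last-iterate rates.
**Mathematics Subject Classification (2020):** 47H05, 47J25, 65K15, 90C25.

## 1 Introduction

Treusch and Kohlenbach [15] used proof mining to analyze the strong convergence proofs in [1, Chapter 26] for (i) Tseng's algorithm, (ii) the forward-backward algorithm, (iii) the Douglas-Rachford algorithm and (iv) the Peaceman-Rachford algorithm. Their rates depend on a modulus $\phi$ of uniform monotonicity. It belongs to $A+B$ in (i), to $A$ or $B$ in (ii) and (iii), and to both operators in (iv). Up to constants, and for constant relaxation, accuracy $\varepsilon$ is reached after $\phi(\varepsilon)^{-2}$ steps in (i) and (iii), after $\phi(\varepsilon)^{-4}$ steps in (ii), and after $1/\phi(\phi(\varepsilon))$ steps in (iv). When only $B$ is uniformly monotone, (iv) still converges strongly, but [15] gives just a rate of metastability.

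Our main results concern this last case. Theorem 5.3 gives a full rate whenever $A$ satisfies a quantitative form of paramonotonicity. This covers [15, Theorem 5.9] as well as all variational inequalities with a uniformly and maximally monotone operator. If both operators are angle-bounded, as subdifferentials are, Theorem 5.5 removes the nesting of the modulus at the cost of a logarithm. Theorem 5.6 shows that this logarithm is needed.

The table lists orders of iteration counts for constant parameters and $\phi(t)=t^p$ near $0$, where $p>2$.

| Algorithm | Uniformly monotone | Further assumption | [15] | This paper | Lower bound |
|---|---|---|---|---|---|
| (i) | $A+B$ | | $\varepsilon^{-2p}$ | $\varepsilon^{2-p}$ | $\varepsilon^{2-p}$ |
| (ii) | $A+B$ | | $\varepsilon^{-4p}$, for $A$ or $B$ | $\varepsilon^{2-p}$ | $\varepsilon^{2-p}$ |
| (iii) | $A+B$ | constraint qualification | not covered | $\varepsilon^{-2p}$ | $\varepsilon^{-2p}$ |
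| (iii) | $A$ or $B$ | two subdifferentials | $\varepsilon^{-2p}$ | $\varepsilon^{-p}$ | $\varepsilon^{-p}$ |
| (iv) | $A$ and $B$ | | $\varepsilon^{-p^2}$ | $\varepsilon^{-p^2}$ | $\varepsilon^{-p^2}$ |
| (iv) | $B$ | $A$ a subdifferential | metastability | $\varepsilon^{-p^2}$ | $\varepsilon^{-p}$ |
| (iv) | $B$ | two subdifferentials | metastability | $\varepsilon^{-p}\log^p(1/\varepsilon)$ | $\varepsilon^{-p}$ |

The lower bounds are proved below. They apply to rates that are uniform over a class of problems, so the examples may depend on $\varepsilon$ and $n$.

The closest earlier work on convex minimization is by Davis and Yin [6, Theorem 2.1]. With one strongly convex function, they bound the squared error by $o(1/n)$ for the best iterate and, in case (iii), by $o(1/\sqrt n)$ for the last iterate. They ask whether the former rate extends to the whole sequence. We obtain $O(1/n)$ for (iii), for every step size, and show that no uniform bound of this order holds for (iv). Last-iterate bounds with a smooth function and restricted step sizes appear in [6, Section 3.2] and [10]; that setting is dual to the strongly convex one. Kohlenbach and Pischke [9] extend parts of the analysis of (i) to errors and variable parameters. The treatment of (iv) in [15] rests on [11] and on the convergence $y_{n+1}-y_n\to0$ of the governing sequence. This convergence can fail under our assumptions, so we estimate $y_{n+2m}-y_n$ instead.

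### 1.1 Basic Notions and Propositions

Let $\mathcal H$ be a real Hilbert space with closed unit ball $\mathbb B$. We write $N_C$ for the normal cone operator of $C$, $J_A=(\mathrm{Id}+A)^{-1}$ and $R_A=2J_A-\mathrm{Id}$. Subdifferentials are those of proper lower semicontinuous convex functions. We use Minty's theorem and the following sum theorem [1, Theorem 25.3]: if $A,B$ are maximally monotone and

$$\operatorname{cone}(\operatorname{dom}A-\operatorname{dom}B)\text{ is a closed linear subspace},\tag{CQ}$$

then $A+B$ is maximally monotone.

**Convention 1.1.** Let $\gamma>0$ be the step size, $x\in\operatorname{zer}(A+B)$ and $u\in Bx\cap(-Ax)$. Passing to the operators $h\mapsto\gamma(A(x+h)+u)$ and $h\mapsto\gamma(B(x+h)-u)$, with step size $1$, only translates the iterates of all four algorithms. We therefore assume throughout that

$$\gamma=1,\qquad x=0,\qquad 0\in A0\cap B0.$$

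In the original variables, $\|x_n\|$ stands for $\|x_n-x\|$ and $\phi$ stands for $\gamma\phi$. The number $d>0$ bounds $\|x_0-x\|$ in Sections 2 and 3, and $\|y_0-x-\gamma u\|$ in Sections 4 and 5.

**Definition 1.2.** A *modulus* is a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We put $\tilde\phi(t)=\min\{\phi(t),t^2\}$. An operator $A$ *has modulus $\phi$* if

$$\langle p-p',a-a'\rangle\ge\phi(\|p-p'\|)\quad\text{for all }(p,a),(p',a')\in\operatorname{gra}A.$$

It has modulus $\phi$ *at $0$* if this holds for $(p',a')=(0,0)$. A modulus is *regular* if it is continuous and $\phi(t)/t^2$ is nondecreasing and at most $1$.

Regularity is used only for lower bounds. The moduli $\min\{t^p,t^2\}$, $p\ge2$, are regular. Moduli at $0$ will be applied only to points with $\|p\|\le2d$, so they need only be valid on this ball.

If $\bar p=(p+p')/2$ and $\bar b=(b+b')/2$, then for all $q,c\in\mathcal H$

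$$\langle q-p,c-b\rangle+\langle q-p',c-b'\rangle=\tfrac12\langle p-p',b-b'\rangle+2\langle q-\bar p,c-\bar b\rangle.\tag{1.1}$$

The next lemma adapts the bisection argument of [11, Proposition 4.1] (see also [13, Proposition 3.10]) to domains that need not be convex.

**Lemma 1.3.** *Let $B$ be maximally monotone with modulus $\phi$. For $a>0$ and $(p,b),(p',b')\in\operatorname{gra}B$,*

$$\|p-p'\|^2\le a^2+\frac{4a^2}{\phi(a)}\langle p-p',b-b'\rangle.$$

*Proof.* Let $\phi_0(t)\ge\phi(t)$ be the infimum of $M=\langle p-p',b-b'\rangle$ over pairs of graph points with $\|p-p'\|>t$. Take a pair with $\|p-p'\|>2t$. For $s>0$ there is $(q,c)\in\operatorname{gra}B$ with $q+sc=\bar p+s\bar b$. The left side of (1.1) is nonnegative and the right side equals $M/2-2\|q-\bar p\|^2/s$. Hence $q\to\bar p$ as $s\to0$. For small $s$ both $\|q-p\|$ and $\|q-p'\|$ exceed $t$, so $2\phi_0(t)\le M/2$. Thus $\phi_0(2t)\ge4\phi_0(t)$.

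If now $2^ka<\|p-p'\|\le2^{k+1}a$ with $k\in\mathbb N$, then $M\ge4^k\phi(a)\ge\phi(a)\|p-p'\|^2/(4a^2)$. The case $\|p-p'\|\le a$ is trivial. □

We also need a standard integral comparison. For $0<\varepsilon<d$ let

$$I_\phi(\varepsilon)=\int_\varepsilon^d\frac{2t\,dt}{\tilde\phi(t/3)}.$$

**Lemma 1.4.** *Let $a_n,c_n\ge0$, $a_0\le d$ and $a_{n+1}^2\le a_n^2-c_n\tilde\phi(a_n/3)$. If $\sum_{k<n}c_k\ge I_\phi(\varepsilon)$, then $a_n\le\varepsilon$.*

*Proof.* If $a_n>\varepsilon$, then $c_k\le\int_{a_{k+1}}^{a_k}2t\,dt/\tilde\phi(t/3)$ for $k<n$. These integrals sum to less than $I_\phi(\varepsilon)$. □

## 2 Tseng's Splitting Algorithm

Let $A$ be maximally monotone and let $C\ni0$ be closed and convex. Let $B$ be monotone, and single-valued and $L$-Lipschitz on $C\cup\operatorname{dom}A$, where $L<1$. In the notation of [15], $L=\gamma/\beta$. Starting from $x_0\in C$ with $\|x_0\|\le d$, put

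$$z_n=J_A(x_n-Bx_n),\qquad x_{n+1}=P_C(z_n+Bx_n-Bz_n).$$

### 2.1 A Rate of Convergence

**Theorem 2.1.** *If $A+B$ has modulus $\phi$ at $0$, then $\|x_n\|\le\varepsilon$ for all $n\ge I_\phi(\varepsilon)/(1-L^2)$.*

*Proof.* The vector $q=x_n-z_n+Bz_n-Bx_n$ lies in $(A+B)z_n$, and $x_{n+1}=P_C(x_n-q)$. Therefore

$$\begin{aligned}\|x_{n+1}\|^2&\le\|x_n\|^2-2\langle z_n,q\rangle-\|x_n-z_n\|^2+\|Bx_n-Bz_n\|^2\\&\le\|x_n\|^2-2\phi(\|z_n\|)-(1-L^2)\|x_n-z_n\|^2.\end{aligned}$$

One of $\|z_n\|$ and $\|x_n-z_n\|$ is at least $\|x_n\|/2$. So Lemma 1.4 applies with $c_n=1-L^2$. □

### 2.2 Discussion of the Result

The estimate in the proof goes back to Tseng [16], and for quadratic $\phi$ it gives the known linear convergence. For every regular $\phi$ the rate is optimal up to constant factors in $n$ and $\varepsilon$.

To see this, take $\mathcal H=C=\mathbb R$, $B=0$, $At=\phi(|t|)/t$ for $t\ne0$, $A0=0$ and $x_0=d$. Then $x_n-x_{n+1}=\phi(x_{n+1})/x_{n+1}$. Since $\phi(t)/t$ is nondecreasing, $\int_{x_{n+1}}^{x_n}t\,dt/\phi(t)\le1$. Thus $x_n\le\varepsilon/3$ requires $n\ge\int_{\varepsilon/3}^dt\,dt/\phi(t)\ge I_\phi(\varepsilon)/18$.

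## 3 Forward-Backward Splitting Algorithm

Let $A$ be maximally monotone and let $B:\mathcal H\to\mathcal H$ be $(1/\kappa)$-cocoercive, where $0<\kappa<2$. Let $\delta=2-\kappa/2$, $\lambda_n\in[0,\delta]$, $\|x_0\|\le d$ and

$$x_{n+1}=x_n+\lambda_n\big(J_A(x_n-Bx_n)-x_n\big).$$

The two operators are evaluated at different points. To use a modulus for their sum, we pass to a point roughly halfway to the solution.

### 3.1 A Rate of Convergence

**Theorem 3.1.** *If $A+B$ has modulus $\phi$ at $0$, then $\|x_n\|\le\varepsilon$ whenever $\sum_{k<n}\lambda_k(\delta-\lambda_k)\ge8I_\phi(\varepsilon)$.*

*Proof.* Put $z=J_A(x_n-Bx_n)$, $h=x_n-z$ and $w=h-Bx_n\in Az$. Define

$$E=\langle z,w\rangle,\quad G=\langle x_n,Bx_n\rangle,\quad S=\sqrt G-\tfrac12\sqrt\kappa\,\|h\|,\quad Q=\|h\|^2+E+S^2.$$

We have $E\ge0$ and $\|Bx_n\|^2\le\kappa G$. Hence

$$\langle x_n,h\rangle=\|h\|^2+E+G-\langle h,Bx_n\rangle\ge\tfrac\delta2\|h\|^2+E+S^2.$$

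Expanding $\|x_n-\lambda_nh\|^2$ and using $\delta-\lambda_n\le2$ gives

$$\|x_{n+1}\|^2\le\|x_n\|^2-\lambda_n(\delta-\lambda_n)Q.\tag{3.1}$$

Choose $(p,a)\in\operatorname{gra}A$ with $p+a=(z+w)/2$. Identity (1.1) for the pairs $(z,w)$ and $(0,0)$ yields $2\langle p,a\rangle+\|2p-z\|^2\le E$. In particular $v=2p-x_n$ satisfies $\|v\|^2\le2Q$. Since $x_n-p=p-v=(x_n-v)/2$, monotonicity and cocoercivity of $B$ give

$$\langle p,Bp\rangle\le\langle v,Bp\rangle+\tfrac12G-\tfrac12\langle v,Bx_n\rangle\le\tfrac12\langle p,Bp\rangle+G+\tfrac54\|v\|^2.$$

As $G\le\frac32(S^2+\|h\|^2)$, we obtain

$$\phi(\|p\|)\le\langle p,a+Bp\rangle\le\tfrac12E+2G+\tfrac52\|v\|^2\le8Q.$$

Because $x_n=2p-v$, one of $\|p\|$ and $\|v\|$ is at least $\|x_n\|/3$. So $8Q\ge\tilde\phi(\|x_n\|/3)$. Now apply (3.1) and Lemma 1.4. □

### 3.2 Discussion of the Result

For $B=0$ and $\lambda_n=1$ the iterates are those of Section 2.2. Hence this rate is optimal in the same sense.

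## 4 Douglas-Rachford Splitting Algorithm

From now on $A$ and $B$ are maximally monotone, $\|y_0\|\le d$, $\lambda_n\in[0,2]$ and

$$x_n=J_By_n,\qquad z_n=J_A(2x_n-y_n),\qquad y_{n+1}=y_n+\lambda_n(z_n-x_n).$$

Put $u_n=y_n-x_n\in Bx_n$, $w_n=x_n-u_n-z_n\in Az_n$ and $r_n=z_n-x_n=-u_n-w_n$. We use the nonnegative quantities

$$e_k=\langle x_k,u_k\rangle+\langle z_k,w_k\rangle,\qquad M_{kj}=\langle x_k-x_j,u_k-u_j\rangle+\langle z_k-z_j,w_k-w_j\rangle$$

and $\Lambda_n=\sum_{k<n}\lambda_k(2-\lambda_k)$. The following facts are standard.

**Lemma 4.1.** *We have $e_k=-\langle r_k,y_k+r_k\rangle$ and*

$$\Delta_k:=\|y_k\|^2-\|y_{k+1}\|^2=2\lambda_ke_k+\lambda_k(2-\lambda_k)\|r_k\|^2.\tag{4.1}$$

*The vectors $y_k,x_k,u_k,z_k,w_k,x_k-w_k$ have norm at most $d$, and $\Lambda_n\|r_n\|^2\le d^2$. If $\lambda_k=\lambda$ for all $k$, then*

$$\|y_k-y_j\|^2-\|y_{k+1}-y_{j+1}\|^2\ge2\lambda M_{kj}.\tag{4.2}$$

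*Proof.* Substituting $z_k=x_k+r_k$ and $w_k=-u_k-r_k$ gives the formula for $e_k$, and (4.1) follows. The same computation for differences gives (4.2). The norm bounds follow from $y_k=x_k+u_k$, $R_By_k=z_k+w_k$ and $x_k-w_k=(y_k+R_AR_By_k)/2$. Finally, $\|r_k\|$ is nonincreasing [1, proof of Theorem 5.15], so (4.1) gives $\Lambda_n\|r_n\|^2\le d^2$. □

### 4.1 A Rate of Convergence from a Modulus for the Sum

We use a bound $\xi$ on the decomposition of elements of $A+B$, similar to the one in the logical treatment of sums in [8]:

$$\|v\|\le d/2\ \Longrightarrow\ \exists p\ \exists a\in Ap\ \exists b\in Bp\ \big(v=p+a+b\ \wedge\ \|a\|\le\xi\big).\tag{Q}$$

Monotonicity forces $\|p\|,\|a+b\|\le\|v\|$ here. So if $B$ has full domain and its values on $(d/2)\mathbb B$ are bounded by $\beta$, one may take $\xi=\beta+d/2$.

**Theorem 4.2.** *If $A+B$ has modulus $\phi$ at $0$ and (Q) holds, then*

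$$\Lambda_n>\left(\frac{d(2d+\xi)}{\tilde\phi(\varepsilon/4)}\right)^2\ \Longrightarrow\ \|x_n\|<\varepsilon.$$

*Condition (Q) holds for some $\xi$ whenever (CQ) does.*

*Proof.* Apply (Q) to $v=x_n/2$ and put $q=a+b$. Adding $\langle p-x_n,b-u_n\rangle\ge0$ and $\langle p-z_n,a-w_n\rangle\ge0$ gives

$$\langle x_n-p,q\rangle\le\langle r_n,p-(x_n-w_n)-a\rangle\le(2d+\xi)\|r_n\|.$$

As $x_n=2p+2q$, the left side equals $\langle p,q\rangle+2\|q\|^2$. One of $\|p\|,\|q\|$ is at least $\|x_n\|/4$, so this is at least $\tilde\phi(\|x_n\|/4)$. Lemma 4.1 now gives the rate.

Assume (CQ), and call the subspace $Z$. The sum $A+B$ is maximally monotone, so every $v$ has a decomposition $p+a+b$. Both domains lie in $Z$. By maximality, $Ap$ and $Bp$ are invariant under translation by $Z^\perp$, and we may take $a\in Z$. For $(p_1,a_1)\in\operatorname{gra}A$ and $(p_2,b_2)\in\operatorname{gra}B$, monotonicity gives

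$$\langle p_1-p_2,a\rangle\le\langle p_1-p,a_1\rangle+\langle p_2-p,b_2-(a+b)\rangle.$$

The right side is bounded for $\|v\|\le d/2$. By (CQ) the chosen vectors $a$ form a weakly bounded subset of $Z$, hence a bounded one. □

Without a constraint qualification the convergence can be merely weak [3, 4]. We show that this remains so when the sum is both maximal and strongly monotone. Like the example in [3], ours takes one operator to be the normal cone of a hyperplane.

**Proposition 4.3.** *There are maximally monotone $A,B$ with $A+B$ maximally and strongly monotone such that, for $\lambda_n=1$ and some $y_0$, the sequence $(x_n)$ does not converge strongly.*

*Proof.* By Güler [7] and a translation, there are a maximally monotone $A_0$ on $\ell^2$ and a sequence $\zeta_{n+1}=J_{A_0}\zeta_n$ converging weakly but not strongly to $0\in\operatorname{zer}A_0$. Firm nonexpansivity gives $\zeta_n-\zeta_{n+1}\to0$. In $\ell^2\times\mathbb R$ let $V=\ell^2\times\{0\}$ and $B=N_V$. The pairs

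$$z_n=(\zeta_{n+1},2^{-n}),\qquad w_n=(\zeta_n-\zeta_{n+1},2^{-n})$$

form a monotone set.

For $p\in\ell^2$ put $\alpha_n(p)=\langle p-\zeta_{n+1},p-\zeta_n+\zeta_{n+1}\rangle$. Then $\alpha_n(p)\to\|p\|^2$ and $\alpha_n(0)\ge0$. So we can choose $c(p)\ge0$, with $c(0)=0$, such that $\alpha_n(p)+2^{-n}c(p)\ge0$ for all $n$. Adding all the pairs $((p,0),(p,-c(p)))$ therefore preserves monotonicity. Let $A$ be a maximally monotone extension of the resulting set.

The monotone operator $A+B$ contains the maximally monotone operator $\mathrm{Id}+N_V$, so the two are equal. The sequence $y_n=(\zeta_n,-2^{1-n})$ satisfies the recursion, and $x_n=(\zeta_n,0)$. □

### 4.2 A Faster Rate for Subdifferentials

**Theorem 4.4.** *Let $A=\partial f$, $B=\partial g$ and $\lambda_n=\lambda\in(0,2]$. Let $0<\varepsilon\le d$ and $a=\varepsilon/30$, and let $t$ be an integer with*

$$t\ge\max\left\{\frac{2d^2}{\lambda\phi(a)},\ \frac da\right\}.$$

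*Suppose that one of the following holds:*

*(a) $A$ and $B$ both have modulus $\phi$.*

*(b) $A$ or $B$ has modulus $\phi$, $\lambda<2$, and also $t\ge d^2/(\lambda(2-\lambda)a^2)$.*

*Then $\|x_n\|\le\varepsilon$ for all $n\ge2t$.*

*Proof.* Put $b=2a$. By Lemma 1.3, $\|x_k\|^2+\|z_k\|^2$ is at most $2a^2+4a^2e_k/\phi(a)$ in case (a), and at most $3a^2+12a^2e_k/\phi(a)+2\|r_k\|^2$ in case (b). In both cases (4.1) gives

$$\|x_k\|^2+\|z_k\|^2\le b^2(1+t\Delta_k/d^2).\tag{4.3}$$

Hence $X:=\sum_{k<3t}(\|x_k\|^2+\|z_k\|^2)\le4tb^2$. Let $\tau=\lceil tb/d\rceil$, so that $\tau\le t$ and $b\le d\tau/t\le2b$. The numbers $s_j=\|y_{j+\tau}-y_j\|$ are nonincreasing by (4.2).

*Claim: $s_n\le10b$ for $n\ge2t$.*

Normalize $f(0)=g(0)=0$. Then $f,g,f^*,g^*\ge0$, and the Fenchel equality shows that $\Psi_k=f^*(w_k)+g^*(u_k)$ lies in $[0,e_k]$. Thus $\lambda\sum_k\Psi_k\le d^2/2$. The subgradient inequalities for $f^*$ and $g^*$ give

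$$\begin{aligned}\Psi_j-\Psi_k&\ge\langle z_k,w_j\rangle+\langle x_k,u_j\rangle-e_k\\&=\langle r_k,y_k+r_k-y_j\rangle+\langle r_k,x_j\rangle-\langle z_k,r_j\rangle.\end{aligned}\tag{4.4}$$

Write $W_m=\{m,\dots,m+\tau-1\}$. Fix $0\le m<t$, multiply (4.4) by $\lambda$, and sum over $m\le j<m+t$ and $j\le k<j+\tau$. We estimate the four sums separately.

- For fixed $k-j$ the left side telescopes. Its total is at most $\lambda\tau\sum_{j\in W_m}\Psi_j$.
- Since $\lambda\le2$, the first term on the right is at least $\frac12(\|y_{k+1}-y_j\|^2-\|y_k-y_j\|^2)$. Its sum over $k$ is at least $s_j^2/2$.
- The second term sums over $k$ to $\langle y_{j+\tau}-y_j,x_j\rangle\ge-s_j^2/8-2\|x_j\|^2$.
- Sum the third term over $j$. For $m+\tau\le k<m+t$ this gives $-\langle z_k,y_{k+1}-y_{k+1-\tau}\rangle\ge-s_{k+1-\tau}^2/8-2\|z_k\|^2$. The other indices $k$ lie in $W_m\cup W_{m+t}$. For them $\lambda\sum_jr_j$ is still a difference of two iterates, so each contributes at least $-2d\|z_k\|$.

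Since $s_j\ge s_n$ for $j<2t$, it follows that

$$\frac t4s_n^2\le\lambda\tau\sum_{j\in W_m}\Psi_j+2X+2d\sum_{k\in W_m\cup W_{m+t}}\|z_k\|.$$

Average over $0\le m<t$. Each index belongs to at most $\tau$ of the sets $W_0,\dots,W_{2t-1}$. Therefore

$$\frac t4s_n^2\le\frac{\tau^2d^2}{2t}+2X+\frac{2d\tau}t\sqrt{3tX}\le(10+8\sqrt3)\,tb^2<25tb^2,$$

which proves the claim.

We now have $\sum_{k\in W_n}\Delta_k\le2ds_n\le20db$. So some $k\in W_n$ has $\Delta_k\le20d^2/t$, and (4.3) gives $\|x_k\|\le5b$. The proof of the claim used only $\tau\le t$ and $d\tau/t\le2b$, so it applies to every smaller lag as well. In particular $\|x_n-x_k\|\le\|y_n-y_k\|\le10b$. Hence $\|x_n\|\le15b=\varepsilon$. □

For $\lambda=1$ and one $\mu$-strongly convex function, this gives $\|x_n\|^2=O((1+1/\mu)d^2/n)$ with an absolute constant.

### 4.3 Lower Bounds and Discussion of the Results

**Theorem 4.5.** *Let $\phi$ be regular, $0<\varepsilon\le2^{-9}$ and $\rho=16\phi(16\varepsilon)$. Let $n\ge1$ and $\lambda_k\in[0,2]$ satisfy $\Lambda_n\le(12\rho)^{-2}$. In a separable infinite-dimensional Hilbert space there are $A,B$ and a unit vector $y_0$ such that $B$ has modulus $\phi$, (Q) holds with $d=1$ and $\xi=4$, and $\|x_n\|\ge\varepsilon$. If moreover $n\le1/(8\phi(4\rho))$, then $A$ also has modulus $\phi$.*

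*Proof.* Regard the complex space $L^2([-1,1],(1-|s|)\,ds)$ as a real Hilbert space. Let $e$ be the constant function $1$, let $P$ be the orthogonal projection onto $\mathbb Ce$, and let $U$ be multiplication by $\exp(i\rho s)$. Then $\|e\|=1$ and $\|U-\mathrm{Id}\|\le\rho\le2^{-6}$. Also

$$\sum_{l\ge1}\|PU^{-l}e\|=\sum_{l\ge1}\left(\frac{\sin(l\rho/2)}{l\rho/2}\right)^2\le\int_0^\infty\min\left\{1,\frac4{\rho^2t^2}\right\}dt=\frac4\rho.\tag{4.5}$$

*The operator $B$.* Put $\kappa=4\varepsilon$ and $\nu(t)=\phi(4T)/(4T^2)$, where $T=\max\{t,\kappa\}$. The function $\nu$ is continuous, nondecreasing and at most $4$. Put $\mu=\nu(0)$ and $Fp=\nu(\|p\|)p$. For $t=\|p-p'\|$,

$$\langle p-p',Fp-Fp'\rangle\ge\tfrac12\big(\nu(\|p\|)+\nu(\|p'\|)\big)t^2\ge\tfrac12\nu(t/2)t^2\ge\phi(t).$$

The maximally monotone operator $i\kappa P+N_{\mathbb B}$ has bounded domain and is therefore surjective. Hence

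$$B=F+(i\kappa P+N_{\mathbb B})^{-1}$$

is maximally monotone, has full domain and has modulus $\phi$. Its values on $\frac12\mathbb B$ are bounded by $3$, which gives (Q).

Let $c=i\kappa/(1+i(1+\mu)\kappa)$. For $y\in\mathbb B$ put $p=cPy$ and $q=y-(1+\mu)p$. Then $q\in\mathbb B$, $p=i\kappa Pq$ and $Fp=\mu p$. Thus $J_B=cP$ on $\mathbb B$. We also have

$$\tfrac23\kappa\le|c|\le\kappa,\qquad\theta:=1-|1-2c|^2=4\mu|c|^2\le\rho/16.$$

*The operator $A$.* Let $\eta=\min\{\rho,1/(8n)\}$ and

$$D=(1-\eta)U(\mathrm{Id}-2\bar cP),\qquad J=\tfrac12(\mathrm{Id}-D).$$

Since $\|D\|<1$, the map $J$ is invertible. For all $v$,

$$4\langle Jv,v-Jv\rangle=\|v\|^2-\|Dv\|^2\ge\max\{\theta\|Pv\|^2,\eta\|v\|^2\}.$$

So $A=J^{-1}-\mathrm{Id}+N_{J(\mathbb B)}$ is maximally monotone, and $J_A=J$ on $\mathbb B$.

If $n\le1/(8\phi(4\rho))$, then $\eta\ge\phi(4\rho)$, because also $\phi(4\rho)\le16\rho^2\le\rho$. From $\|Jv\|\le|c|\|Pv\|+\rho\|v\|$ and regularity we get, for $\|v\|\le2$,

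$$\phi(\|Jv\|)\le\max\{\phi(2|c|\|Pv\|),\phi(2\rho\|v\|)\}\le\tfrac14\max\{\theta\|Pv\|^2,\eta\|v\|^2\}.$$

As $\operatorname{dom}A-\operatorname{dom}A=J(2\mathbb B)$, the operator $A$ then has modulus $\phi$.

*The orbit.* On $\mathbb B$ the map $R_AR_B$ equals the linear contraction $R=(1-\eta)U(\mathrm{Id}-\theta P)$, and $\|R-\mathrm{Id}\|\le3\rho$. Let $S$ be a sum of independent Bernoulli variables with means $\lambda_k/2$, $k<n$, and let $m=\lfloor\mathbb ES\rfloor\le n$. Telescoping and (4.5) give

$$\|((\mathrm{Id}-\theta P)U^{-1})^me-U^{-m}e\|\le\theta\sum_{l=1}^m\|PU^{-l}e\|\le\tfrac14.$$

Hence $\|(R^*)^me\|\ge\frac34(1-\eta)^m\ge\frac58$. Choose a unit vector $y_0$ with $\langle R^my_0,e\rangle\ge\frac58$. By linearity $y_n=\mathbb E[R^Sy_0]$, and $S$ has variance $\Lambda_n/4$. As in Chernoff's $\sqrt n$-lemma [5],

$$\|y_n-R^my_0\|\le3\rho\,\mathbb E|S-m|\le3\rho\big(1+\tfrac12\sqrt{\Lambda_n}\big)\le\tfrac14.$$

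Thus $\|x_n\|=|c|\|Py_n\|\ge\frac23\kappa\cdot\frac38=\varepsilon$. □

**Proposition 4.6.** *Let $\phi$ be regular, $0<\varepsilon\le1/4$ and $\lambda_n=\lambda\in(0,2]$. There are subdifferentials $A,B$ on $\mathbb R^2$, both with modulus $\phi$, and a unit vector $y_0$ such that $\|x_n\|\ge\varepsilon$ for all $n\le1/(4\lambda\phi(2\varepsilon))$.*

*Proof.* Let $S=\operatorname{diag}(-1,1)$ and $\rho=\sqrt{1-4\phi(2\varepsilon)}$. Since $(1-\rho)/2\le2\varepsilon\le(1+\rho)/2$, there is a unit vector $y_0$ for which $p=(y_0-\rho Sy_0)/2$ has norm $2\varepsilon$. Put $g(sp)=\phi(2\varepsilon)s^2/2$ for $s\in[0,1]$, put $g=\infty$ elsewhere, and let $f=g\circ(-S)$. By regularity, $A=\partial f$ and $B=\partial g$ have modulus $\phi$.

From $\langle p,y_0-p\rangle=\phi(2\varepsilon)$ we get $J_B(sy_0)=sp$ for $s\in[0,1]$. Hence $R_B(sy_0)=-s\rho Sy_0$ and, by symmetry, $R_AR_B(sy_0)=s\rho^2y_0$. So $x_n=(1-2\lambda\phi(2\varepsilon))^np$, and Bernoulli's inequality finishes the proof. □

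For regular moduli and fixed $\lambda$, Theorems 4.2 and 4.4 are therefore optimal up to constant factors in $n$ and in the argument of $\phi$. In particular, Theorem 4.4 does not extend to arbitrary maximally monotone operators.

## 5 Peaceman-Rachford Splitting Algorithm

We keep the notation of Section 4 and set $\lambda_n=2$. With $v_k=R_By_k$ we have

$$y_k=x_k+u_k,\qquad v_k=x_k-u_k=z_k+w_k,\qquad y_{k+1}=z_k-w_k.\tag{5.1}$$

By Lemma 4.1, $\|y_{n+l}-y_n\|$ is nonincreasing in $n$, and

$$4\sum_ke_k\le d^2,\qquad4\sum_{k\ge n}M_{k+l,k}\le\|y_{n+l}-y_n\|^2\le4d^2.\tag{5.2}$$

Since $\Lambda_n=0$, Theorem 4.5 shows that a dimension-free rate needs more than a modulus for $B$ and the bound $d$.

### 5.1 A Rate of Convergence with One Uniformly Monotone Operator

**Definition 5.1.** (a) Following Brezis and Browder [2], $A$ is *$\sigma$-angle-bounded*, where $\sigma\ge1$, if

$$\langle p'-p'',a-a'\rangle\le\sigma\langle p-p'',a-a''\rangle$$

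for all $(p,a),(p',a'),(p'',a'')\in\operatorname{gra}A$.

(b) A function $\chi:(0,\infty)\to(0,\infty)$ is a *modulus of paramonotonicity* for $A$ if, for all $\eta>0$ and all $(p,a),(p',a')\in\operatorname{gra}A$ with entries in $d\mathbb B$,

$$\langle p,a\rangle+\langle p',a'\rangle<\chi(\eta)\ \Longrightarrow\ \langle p',a-a'\rangle\le\eta^2+\eta\|a-a'\|.$$

**Remark 5.2.** Such a modulus exists in each of the following cases.

1. If $A$ has modulus $\psi$ at $0$, take $\chi=\psi$. The premise then forces $\|p'\|<\eta$.
2. If $A$ is $\sigma$-angle-bounded, take $\chi(\eta)=\eta^2/\sigma$. Every subdifferential is $1$-angle-bounded, by cyclic monotonicity.
3. If $A$ is $\beta$-cocoercive, take $\chi(\eta)=\beta\eta^4/(2d^2)$. The premise then forces $\|a-a'\|\le\eta^2/d$.
4. If $\mathcal H$ is finite-dimensional and $A$ is paramonotone [1, Definition 22.1], some $\chi$ exists. Otherwise compactness yields graph points with $\langle p,a\rangle=0$ and $\langle p',a-a'\rangle>0$. Paramonotonicity gives $a\in A0$, and this contradicts monotonicity.

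**Theorem 5.3.** *Let $B$ have modulus $\phi$ at $0$ and let $\chi$ be a modulus of paramonotonicity for $A$. For $\varepsilon>0$ put $\eta=\phi(\varepsilon)/(8d)$. Then*

$$\forall n\ge\frac{2d^2}{\min\{\tilde\phi(\eta),\chi(\eta)\}}\quad\big(\|x_n\|<\varepsilon\big).$$

*Proof.* By (5.2), $\sum_k(e_k+e_{k+1}+M_{k+1,k})\le\frac32d^2$. So for some $k<n$ the summand is less than $\min\{\tilde\phi(\eta),\chi(\eta)\}$. In particular $\|x_k\|,\|x_{k+1}\|<\eta$. Put $h=w_k-w_{k+1}$. From (5.1),

$$z_k+z_{k+1}=h+2x_{k+1},\qquad y_{k+2}-y_k=2(h+x_{k+1}-x_k).$$

The first identity and the property of $\chi$ give

$$\|h\|^2-2\eta\|h\|\le\langle z_k-z_{k+1},h\rangle+2\langle z_{k+1},h\rangle\le3\eta^2+2\eta\|h\|.$$

Hence $\|h\|\le5\eta$. The second identity yields $\|y_{n+2}-y_n\|\le\|y_{k+2}-y_k\|\le14\eta$. Finally, by (4.1),

$$4\phi(\|x_n\|)\le4e_n\le\|y_n\|^2-\|y_{n+2}\|^2\le28d\eta<4\phi(\varepsilon).\qquad\square$$

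### 5.2 A Faster Rate for Angle-Bounded Operators

Along the orbit, angle-boundedness makes the reflected resolvents symmetric up to summable errors. This lets us move an iteration step from one side of a scalar product to the other.

**Lemma 5.4.** *Let $A$ and $B$ be $\sigma$-angle-bounded. For $1\le m\le n$,*

$$n\|y_{n+2m}-y_n\|^2\le8X+32\sigma md^2,\qquad\text{where }X=\sum_{k<3n}\|x_k\|^2.$$

*Proof.* Let $T_{kj}$ be the sum of the absolute values of

$$\langle x_k,u_j\rangle,\quad\langle x_j,u_k\rangle,\quad\langle z_k,w_j\rangle,\quad\langle z_j,w_k\rangle.$$

These four numbers sum to $e_k+e_j-M_{kj}$. Angle-boundedness gives $\langle x_k,u_j\rangle\le\langle x_k,u_k\rangle+\sigma\langle x_j,u_j\rangle$ and three analogous bounds. So their positive parts sum to at most $(1+\sigma)(e_k+e_j)$. Hence $T_{kj}\le(1+2\sigma)(e_k+e_j)+M_{kj}$, and (5.2) implies

$$\sum_jT_{j+l,j}\le\tfrac52\sigma d^2\quad\text{for every }l\ge0.\tag{5.3}$$

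Put $H_{kj}=\langle y_k,v_j\rangle$. By (5.1),

$$\begin{aligned}H_{kj}-H_{jk}&=2\langle x_j,u_k\rangle-2\langle x_k,u_j\rangle,\\H_{k+1,j}-H_{j+1,k}&=2\langle z_k,w_j\rangle-2\langle z_j,w_k\rangle.\end{aligned}$$

Thus $|H_{k+1,j}-H_{k,j+1}|\le2T_{kj}+2T_{k,j+1}$. For $c\ge m$ we obtain

$$|H_{c+m,c-m}-H_{cc}|\le2\sum_{i<m}\big(T_{c+i,c-i-1}+T_{c+i,c-i}\big).$$

By (5.3), the sum of the right side over $c$ is at most $10\sigma md^2$.

Since $\langle y_k,y_j\rangle=2\langle x_k,x_j\rangle+2\langle x_j,u_k\rangle-H_{kj}$, the number $D_c=\|y_c\|^2-\langle y_{c+m},y_{c-m}\rangle$ equals

$$2\|x_c\|^2-2\langle x_{c+m},x_{c-m}\rangle+2\langle x_c,u_c\rangle-2\langle x_{c-m},u_{c+m}\rangle+H_{c+m,c-m}-H_{cc}.$$

Summing over $m\le c<m+n$ gives

$$\sum_cD_c\le4X+\tfrac12d^2+5\sigma d^2+10\sigma md^2\le4X+\tfrac{31}2\sigma md^2.$$

For these $c$ we have $c-m\le n$ and $\|y_{c+m}\|\le\|y_c\|$. Therefore

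$$\|y_{n+2m}-y_n\|^2\le\|y_{c+m}-y_{c-m}\|^2\le2D_c+\big(\|y_{c-m}\|^2-\|y_c\|^2\big).$$

The terms in parentheses sum to at most $md^2$, and the lemma follows. □

We now compare $x_n$ with averages over growing windows, a device familiar from the analysis of subgradient methods [12].

**Theorem 5.5.** *Let $A$ and $B$ be $\sigma$-angle-bounded and let $B$ have modulus $\phi$. For $0<a\le d$,*

$$\forall n\ge\frac{4\sigma d^2}{\phi(a)}\quad\Big(\|x_n\|\le6a\log_2\frac{4d}a\Big).$$

*In particular, if $A=\partial f$ and $B=\partial g$ with $g$ $\mu$-strongly convex, then*

$$\|x_n\|\le\frac{6d\log_2(4\mu n)}{\sqrt{\mu n}}\quad\text{whenever }\mu n\ge4.$$

*Proof.* Put $K=a^2/\phi(a)$, so that $n\ge4\sigma Kd^2/a^2$. By Lemma 1.3,

$$\|x_k\|^2\le a^2+4Ke_k,\qquad\|x_k-x_j\|^2\le a^2+4KM_{kj}.\tag{5.4}$$

Thus $X\le3na^2+Kd^2$ in Lemma 5.4. For $s_m=\|y_{n+2m}-y_n\|$ that lemma gives

$$s_m^2\le a^2(26+8m/K)\qquad(0\le m\le n).\tag{5.5}$$

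Let $\bar x_m=\frac1m\sum_{i<m}x_{n+2i}$ and $m_0=\lceil K\rceil$. For $i<m_0$ we have $i<K\le n$, so $\|x_{n+2i}-x_n\|\le s_i\le6a$. Hence $\|x_n-\bar x_{m_0}\|\le6a$.

For $K\le m\le n$, convexity of the squared norm together with (5.2), (5.4) and (5.5) gives

$$\|\bar x_{2m}-\bar x_m\|^2\le\frac1{4m}\sum_{i<m}\|x_{n+2i+2m}-x_{n+2i}\|^2\le\frac14\Big(a^2+\frac{Ks_m^2}m\Big)\le9a^2.$$

Let $m_*$ be the first of $m_0,2m_0,4m_0,\dots$ that is at least $Kd^2/a^2$. It is reached after at most $\lceil2\log_2(d/a)\rceil$ doublings, and its predecessors lie in $[K,n]$. By (5.2) and (5.4), $\|\bar x_{m_*}\|^2\le a^2+Kd^2/m_*\le2a^2$. Altogether,

$$\|x_n\|\le6a+3a\big(1+2\log_2(d/a)\big)+\sqrt2\,a\le6a\log_2(4d/a).$$

For the last statement take $\sigma=1$, $\phi(t)=\mu t^2$ and $a=2d/\sqrt{\mu n}$. □

### 5.3 Lower Bounds and Discussion of the Results

To show that the logarithm is needed, we prescribe an orbit and realize it by a maximum of affine functions, as in convex interpolation [14].

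**Theorem 5.6.** *For every $n\ge1$ there are a convex function $f$ and a $1$-strongly convex function $g$ on $\mathbb R^{4n}$, both minimal at $0$, and a point $y_0\ne0$ such that the Peaceman-Rachford iterates for $A=\partial f$ and $B=\partial g$ satisfy*

$$\|x_n\|\ge\frac{\ln n}{12\sqrt n}\,\|y_0\|.$$

*Proof.* *A sequence with a logarithmic peak.* For $s,l\in\mathbb Z$ let

$$Y(s)=\sum_{i=1}^n\frac1i\,\mathbf 1_{\{|s|<i\}},\qquad C(l)=\sum_{s\in\mathbb Z}Y(s)Y(s+l).$$

Then $Y(0)\ge\ln n$ and $C(0)\le2\sum_{i,i'\le n}1/\max\{i,i'\}\le4n$. Counting overlaps of intervals shows that, for $l\ge1$,

$$C(l-1)-C(l)=\sum_{\substack{1\le i,i'\le n\\|i-i'|<l<i+i'}}\frac1{ii'}.$$

For fixed $i$, at most $\min\{2i,l\}$ indices $i'\ge i$ occur, and each is at least $\max\{i,l/2\}$. By symmetry the sum is at most

$$2\Big(\sum_{i\le l/2}\frac4l+\sum_{i>l/2}\frac l{i^2}\Big)\le8.$$

Since $C$ is even, $C(l-1)-C(l)\le0$ for $l\le0$. Hence

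$$C(l-1)-C(l+1)\le16\quad\text{for all }l\in\mathbb Z.\tag{5.6}$$

*The orbit.* Take an orthonormal basis consisting of $e$, $e_*$ and $e_{i,0},e_{i,1}$ for $1\le i<2n$. Write $Y_k=Y(k-n)$ and $\rho=\sqrt{1-1/(2n)}$. For $0\le k\le n$ put

$$q_k=\sum_{i=1}^{2n-1}Y_{k+i}\,e_{i,\,k\bmod2},\qquad\beta_k=\sqrt{32n}\,(-\rho)^k,\qquad y_k=Y_ke+q_k+\beta_ke_*.$$

Note that $Y_{k+i}=0$ for $i\ge2n$. Let $g(te)=t^2/2$, and let $g=\infty$ off $\mathbb Re$. Then

$$x_k=J_By_k=\tfrac12Y_ke,\qquad v_k=R_By_k=-q_k-\beta_ke_*.$$

We have $\|y_0\|^2\le36n$ and $\|x_n\|\ge\frac12\ln n$. By (5.1) it remains to find $f$, minimal at $0$, with $w_k\in\partial f(z_k)$ for $k<n$, where

$$z_k=\tfrac12(v_k+y_{k+1}),\qquad w_k=\tfrac12(v_k-y_{k+1}).$$

*The function $f$.* For $k,j<n$, expansion gives $\langle z_k,w_j\rangle=E_{kj}/4+\beta_k\beta_j/(8n)$, where

$$E_{kj}=\langle q_k-q_{k+1},q_j+q_{j+1}\rangle-Y_{k+1}Y_{j+1}.$$

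If $k-j$ is even, then $E_{kj}=\langle q_k,q_j\rangle-\langle q_{k+1},q_{j+1}\rangle-Y_{k+1}Y_{j+1}=0$. If $k-j$ is odd, then

$$\begin{aligned}E_{kj}&=\sum_{i\ge1}\big(Y_{k+i}Y_{j+i+1}-Y_{k+i+1}Y_{j+i}\big)-Y_{k+1}Y_{j+1}\\&=\sum_{i\ge1}(Y_{k+i}+Y_{k+i+1})(Y_{j+i+1}-Y_{j+i}).\end{aligned}$$

The corresponding terms with $i\le0$ are nonnegative, since $j<n$ and $Y_s$ is nondecreasing for $s\le n$. The sum over all $i\in\mathbb Z$ equals $C(k-j-1)-C(k-j+1)$. So $E_{kj}\le16$ by (5.6).

Put $c_k=\beta_k^2/(16n)$. Then

$$c_k+c_j-\langle z_k,w_j\rangle=\frac{(\beta_k-\beta_j)^2}{16n}-\frac{E_{kj}}4.$$

This vanishes for $k=j$ and is nonnegative for even $k-j$. For odd $k-j$, the numbers $\beta_k,\beta_j$ have opposite signs and squares at least $16n$. The first term is then at least $4$, so the expression is again nonnegative. Define

$$f(z)=\max\Big\{0,\ \max_{j<n}\big(\langle z,w_j\rangle-c_j\big)\Big\}.$$

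Then $f(0)=0=\min f$. At $z_k$ the maximum equals $c_k$ and is attained for $j=k$. Hence $w_k\in\partial f(z_k)$. □

For two subdifferentials with $B$ $\mu$-strongly monotone and fixed $\mu\in(0,1]$, Theorems 5.5 and 5.6 identify the dimension-free worst-case error as $\Theta(d\log n/\sqrt n)$. For any fixed relaxation $\lambda\in(0,2)$ it is $\Theta(d/\sqrt n)$, by Theorem 4.4 and Proposition 4.6.

For general operators, Theorem 4.5 with $\lambda_n=2$ shows that the error can be at least $\varepsilon$ at any prescribed time

$$1\le n\le\frac1{8\phi(64\phi(16\varepsilon))},$$

even when both operators have the regular modulus $\phi$. So the nesting of moduli in Theorem 5.3 and in [15, Theorem 5.9] is unavoidable.

Two questions remain open. We have shown that Theorem 5.5 is sharp only for quadratic moduli; for other moduli of power type it differs from Proposition 4.6 by a power of $\log(1/\varepsilon)$. We also do not know the optimal rate when $A$ is a subdifferential and $B$ is an arbitrary maximally and uniformly monotone operator.

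## References

[1] H. H. Bauschke and P. L. Combettes. Convex Analysis and Monotone Operator Theory in Hilbert Spaces. 2nd edition, Springer, 2017.

[2] H. Brezis and F. E. Browder. Nonlinear integral equations and systems of Hammerstein type. Advances in Mathematics 18, pp. 115-147 (1975).

[3] M. N. Bùi and P. L. Combettes. The Douglas-Rachford algorithm converges only weakly. SIAM Journal on Control and Optimization 58, pp. 1118-1120 (2020).

[4] M. N. Bùi, H. Luo and X. Wang. The Douglas-Rachford algorithm for normal cones converges only weakly. arXiv:2610.26147 (2026).

[5] P. R. Chernoff. Note on product formulas for operator semigroups. Journal of Functional Analysis 2, pp. 238-242 (1968).

[6] D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman-Rachford and ADMM under regularity assumptions. Mathematics of Operations Research 42, pp. 783-805 (2017). Numbering as in arXiv:1407.5210.

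[7] O. Güler. On the convergence of the proximal point algorithm for convex minimization. SIAM Journal on Control and Optimization 29, pp. 403-419 (1991).

[8] U. Kohlenbach and N. Pischke. Proof theory and nonsmooth analysis. Philosophical Transactions of the Royal Society A 381, 20220015 (2023).

[9] U. Kohlenbach and N. Pischke. Quantitative results for a Tseng-type primal-dual method for composite monotone inclusions. Preprint, TU Darmstadt.

[10] K. Liu and J. Hu. Sharp last-iterate objective bounds for Douglas-Rachford splitting. arXiv:2612.01305 (2026).

[11] L. Liu, W. M. Moursi and J. Vanderwerff. Strongly nonexpansive mappings revisited: uniform monotonicity and operator splitting. SIAM Journal on Optimization 33, pp. 2570-2597 (2023). Numbering as in arXiv:2205.09040.

[12] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. Proceedings of ICML 2013, pp. 71-79.

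[13] A. Sipoş. The computational content of super strongly nonexpansive mappings and uniformly monotone operators. arXiv:2303.02768 (2023).

[14] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming 161, pp. 307-345 (2017).

[15] J. Treusch and U. Kohlenbach. Rates of convergence for splitting algorithms. Preprint, TU Darmstadt, August 26, 2024.

[16] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. SIAM Journal on Control and Optimization 38, pp. 431-446 (2000).
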